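# What Does It Cost to Learn When to Interact? Sharp Regret Bounds for Time-adaptive Continuous-Time RL

Claude

*Autonomous unpublished manuscript*

## Abstract

In time-adaptive reinforcement learning (RL), an agent steers a stochastic differential equation (SDE) and decides at each measurement how long to wait for the next one. For $K$ interactions over a horizon $T$, the regret bound of Treven et al. (2024) is exponential in $TK$, and their bound for costly interactions needs Gaussian transitions. We remove both restrictions. For any calibrated model of the mean flow, we reduce the dependence on $K$ to $\sqrt K$. For kernel models, we obtain a variance-adaptive bound in which $K$ and the instability of the system enter only through an information gain. The transition noise may be degenerate and may vary with the state, action and duration. For finite-rank and squared exponential kernels, the regret over $N$ episodes is of order $\sqrt N$, up to factors polynomial in $T$ and polylogarithmic in $N$ and $K$. For $\nu$-Hölder flows of $m$ features, we show that the minimax regret is

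$$\min\Big\{N,\ e^{(L_f+L_g^2/2)\,T\,\frac{m}{2\nu+m}}\,N^{\frac{\nu+m}{2\nu+m}}\Big\}$$

up to factors of the same kind, where $L_f$ and $L_g$ are the Lipschitz constants of the drift and diffusion.

## 1 Introduction

When measuring a system or changing its input is expensive, the timing of these interactions becomes part of the control problem. Treven et al. (2024) formalize this in the TaCoS framework and analyze an optimistic algorithm, OTaCoS. Given a calibrated model with confidence parameter $\beta_n$ and complexity $\mathcal I_N$, their Theorem 2 bounds the regret by

$$\mathcal O\big(\beta_{N-1}T^{3/2}\sqrt{N\mathcal I_N}\big)\qquad\text{and}\qquad \mathcal O\big(\beta_{N-1}^{K}\,K\,e^{D(L_f+L_g^2)(1+L_\pi)TK}\sqrt{N\mathcal I_N}\big).\tag{1}$$

The first bound is for interaction costs. It assumes isotropic Gaussian transitions, which nonlinear SDEs rarely have, and it hides powers of the inverse minimal duration $1/t_{\min}$. The second is for general Lipschitz SDEs, a budget of $K$ interactions and $L_\pi$-Lipschitz policies, with $D$ a constant.

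The second bound leaves open whether allowing more interactions makes learning exponentially harder. We show that it does not. We also identify when the physical horizon has an exponential price, and find its exact rate.

**Contributions**

1. For any calibrated model, in both settings and without Gaussian noise, we prove a bound that is linear in $\beta_{N-1}$ and free of $L_\pi$. With state-independent costs it scales as $\sqrt K\,e^{(L_f+L_g^2/2)T}$, up to a power of $T$ (Theorem 2).
2. For kernel models we remove both of these factors from the front of the bound (Theorem 3). The proof uses a multiscale Hellinger distance and a potential argument that works for every noise law. For smooth kernels the regret is polynomial in $T$ and polylogarithmic in $K$ (Corollary 4).
3. We prove lower bounds that match Theorem 2 and the Hölder case of Corollary 4, up to powers of $T$ and logarithms. We also show that the knowledge of the noise law used by OTaCoS and by our methods cannot simply be dropped (Theorem 5).

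## 2 Problem statement

Each episode starts at $x_0$ and follows

$$dx_t=f^*(x_t,u_t)\,dt+g^*(x_t,u_t)\,dW_t$$

on $[0,T]$, with running reward $b^*(x_t,u_t)$. Solutions started in the state space $\mathcal X\subseteq\mathbb R^{d_x}$ stay in it.

An *interaction* is a triple $z=(x,u,\tau)\in\mathcal Z=\mathcal X\times\mathcal U\times[t_{\min},t_{\max}]$, where $0<t_{\min}\le t_{\max}\le T$. The agent pays a known cost $c(x,u)$ and holds $u$ for time $\tau$. It then observes the new state and the integrated reward, $y=(x',r)\in\mathbb R^d$ with $d=d_x+1$. We write

$$y=\Phi^*(z)+w,\qquad w\sim P_z,$$

where $\Phi^*(z)=\mathbb E[y]$ is the unknown *mean flow*. The durations of an episode must sum to $T$.

**Interaction cost.** The cost is positive and there is no budget. We put $K=\lfloor T/t_{\min}\rfloor$.

**Bounded number of interactions.** The cost is zero and at most $K$ interactions are allowed.

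We treat the two settings together. The augmented state $s=(x,t,k)$ records the time to go and the number of past interactions, and $s_0=(x_0,T,0)$. A duration is *admissible* if the episode can still be completed within the budget after it. We assume that one exists at $s_0$. From any reachable state, the episode can be finished with $\lceil t/t_{\max}\rceil$ equal durations.

**Assumption 1 (Regularity).** The functions $f^*,g^*,b^*,c$ are Lipschitz in $x$, uniformly in $u$, with known constants $L_f,L_g,L_b,L_c$ in the Euclidean and Frobenius norms. Moreover, $0\le b^*\le B$ and $0\le c\le C$.

**Assumption 2 (Noise model).** The laws $P_z$ are available to the learner.

OTaCoS also relies on Assumption 2, since its planning objective is an expectation over $w\sim P_z$. Treven et al. (2024) state the bound on $b^*$ for interaction costs only, but use it in their proof for budgets as well. Like them, we treat planning as an oracle: maxima are taken to be attained by measurable selections.

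We use the notation

$$\kappa=L_f+\tfrac12L_g^2,\qquad \Lambda=1+(L_bT+L_cK)e^{\kappa T},\qquad C_0=C\lceil T/t_{\max}\rceil,\qquad H=BT+C_0 .$$

In the budget setting, and for costs that do not depend on the state, $L_c=0$. Each interaction gets the weight $q(z)=\frac12(\tau/T+1/K)$. **The weights in one episode sum to at most 1.**

The optimal value satisfies $V^*(x,0,k)=0$ and

$$V^*(x,t,k)=\max_{u,\ \tau\text{ admissible}}\big\{-c(x,u)+\mathbb E[r+V^*(x',t-\tau,k+1)]\big\}.$$

The regret is $R_N=\sum_{n=1}^N\big(V^*(s_0)-V^{\pi_n}(s_0)\big)$. Since $V^*$ dominates all policies, this benchmark is at least as strong as the best Lipschitz policy used in (1). The policies we play need not be Lipschitz either.

Finally, we measure the randomness of the problem by

$$\mathcal V=\min\Big\{H^2,\ \sup_\pi\mathbb E_\pi\sum_k\operatorname{Var}\big(r_k+V^*(s_{k+1})\mid s_k,z_k\big)\Big\}.$$

The learner does not know $\mathcal V$. It vanishes when $g^*=0$.

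## 3 Optimistic Planning with Lipschitz Envelopes

The planner receives nonempty sets $\mathcal M(z)\subseteq\mathbb R^d$ of plausible mean flows and widths $\omega(z)\ge0$. Let $[r]_0^a$ denote $r$ clipped to $[0,a]$. Starting from $\bar V(\cdot,0,k)=0$, the planner computes

$$\bar Q(x,t,k;u,\tau)=-c(x,u)+\sup_{\phi\in\mathcal M(z)}\mathbb E_{w\sim P_z}F(\phi+w),\qquad F(x',r)=[r]_0^{B\tau}+\bar V(x',t-\tau,k+1),$$

$$\bar V(x,t,k)=\min\Big\{Bt,\ \inf_{\tilde x\in\mathcal X}\Big[\max_{u,\tau}\bar Q(\tilde x,t,k;u,\tau)+(\Lambda-1)|x-\tilde x|\Big]\Big\},\qquad x\in\mathbb R^{d_x}.\tag{2}$$

The policy acts greedily with respect to $\bar Q$ and adds up $\omega(z)^2$ along the episode. After the first interaction that takes this sum above 1, it finishes the episode with as few interactions as possible.

The envelope (2) keeps $\bar V$ as regular as $V^*$. The regularity of $V^*$ deteriorates with elapsed time, but does not compound from one interaction to the next.

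A *test function* at $z$ is a map $F(x',r)=[r]_0^{B\tau}+V(x')$, where $V:\mathbb R^{d_x}\to[-C_0,B(T-\tau)]$ is $(\Lambda-1)$-Lipschitz. Such an $F$ is $\Lambda$-Lipschitz and takes values in an interval of length $H$. Fix a parameter $v_0\in(0,H^2]$.

**Definition 1 (Valid pair).** The pair $(\mathcal M,\omega)$ is valid if, for all $z$, we have $\Phi^*(z)\in\mathcal M(z)$ and

$$\mathbb EF(\phi+w)-\mathbb EF(\Phi^*(z)+w)\le\omega(z)\sqrt{\operatorname{Var}F(\Phi^*(z)+w)+v_0q(z)}+H\omega(z)^2$$

for all $\phi\in\mathcal M(z)$ and all test functions $F$.

Suppose episode $n$ uses $(\mathcal M_n,\omega_n)$ and produces the interactions $\mathcal D_n$. Put

$$X_n=\min\Big\{1,\sum_{z\in\mathcal D_n}\omega_n(z)^2\Big\},\qquad \Xi=\sum_{n=1}^N\mathbb E[X_n\mid\text{history before episode }n].$$

**Proposition 1.** On the event that all $N$ pairs are valid,

$$R_N\le3\sqrt{N(\mathcal V+v_0)\,\Xi}+11H\,\Xi\le16H\sqrt{N\Xi}.$$

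## 4 Efficient Exploration and Its Limits

### 4.1 Calibrated models

**Assumption 3 (Calibration, as in Treven et al., 2024).** After $n$ episodes a model provides functions $\mu_n$ and $\sigma_n$. With probability at least $1-\delta$, we have $|\mu_{n,j}(z)-\Phi_j^*(z)|\le\beta_n\sigma_{n,j}(z)$ for all $n,j,z$. The sequence $\beta_n$ is nondecreasing.

The model complexity (Curi et al., 2020) is $\mathcal I_N=\sup\sum_{n\le N}\sum_{z\in\mathcal D_n}|\sigma_{n-1}(z)|^2$, with the supremum over all possible data from $N$ episodes.

**Theorem 2.** Let Assumptions 2 and 3 hold, together with one of the following.

- (i) Assumption 1 holds. Put $\Lambda'=\Lambda\sqrt K$.
- (ii) We have $0\le b^*\le B$ and $0\le c\le C$, and the state noise is $\mathcal N(0,\sigma^2(z)I)$ with $\sigma(z)\ge\sigma_{\min}$. Put $\Lambda'=\sqrt K+H/\sigma_{\min}$, and omit the envelope in (2), that is, take $\Lambda=\infty$.

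Run the planner with the calibration boxes as $\mathcal M_n(z)$ and with $\omega_n=2\sqrt2\,\Lambda'\beta_{n-1}|\sigma_{n-1}|/H$. Then, with probability at least $1-2\delta$,

$$R_N\le64\,\Lambda'\,\beta_{N-1}\sqrt{N\,\mathcal I_N\log(e/\delta)}.$$

Part (i) replaces $\beta^KKe^{D(L_f+L_g^2)(1+L_\pi)TK}$ in (1) by $\beta\sqrt K(1+L_bTe^{\kappa T})$, and it also covers interaction costs.

For the first bound in (1), the proof of Treven et al. (2024) gives a factor of order $\sqrt{d_x}\,T^{3/2}(B+C/t_{\min})/(\sigma_{\min}\sqrt{t_{\min}})$. Part (ii) replaces it by one of order $\sqrt{T/t_{\min}}+T(B+C/t_{\max})/\sigma_{\min}$.

### 4.2 Kernel models

Calibration boxes ignore the shape of the noise, which can carry much information. To use it, we build our own confidence sets. Let $\mathsf k$ be a kernel on $\mathcal Z$ with reproducing kernel Hilbert space $\mathcal H$, and let $\|\cdot\|$ be the Hilbert norm of $\mathcal H^d$.

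**Assumption 4 (Kernel model).** There are a known function $\Phi_0$, known numbers $S,\eta$, and a known partition of $\mathcal Z$ into cells $\mathcal Z_1,\dots,\mathcal Z_M$ with the following property. For each $j$, some $\theta_j^*\in\mathcal H^d$ with $\|\theta_j^*\|\le S$ satisfies $|\Phi^*(z)-\Phi_0(z)-\theta_j^*(z)|\le\eta\tau$ on $\mathcal Z_j$.

The usual assumption behind Gaussian process (GP) models is $M=1$ and $\eta=0$. Cells are needed only for Hölder flows. Fix $\lambda>0$ and set

$$L=\lceil\log_4(NK)\rceil,\qquad A=\frac{\Lambda^2d(L+1)^2}{2v_0},\qquad \Gamma=\lambda S^2+d\,\gamma_N(A/\lambda)+3\log\frac{3M}\delta.$$

Here $\gamma_N$ is the maximum information gain with noise variance proportional to $q$:

$$\gamma_N(a)=\sup\Big\{\tfrac12\log\det\Big(I+a\Big[\frac{\mathsf k(z_i,z_{i'})}{\sqrt{q(z_i)q(z_{i'})}}\Big]_{i,i'}\Big):\ \sum_iq(z_i)\le N\Big\}.$$

**A multiscale distance.** For $\ell=0,\dots,L$, let

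$$\alpha_\ell=\tfrac12\,4^{-\ell},\qquad \epsilon_\ell(z)^2=4^{-\ell}\frac{v_0\,q(z)}{\Lambda^2d(L+1)}.$$

Then $\sum_\ell\alpha_\ell\le1$ and $\sum_\ell\alpha_\ell/\epsilon_\ell(z)^2=A/q(z)$. Let $p_{z,\ell}$ be the density of $P_z*\mathcal N(0,\epsilon_\ell(z)^2I)$, and define

$$\Psi_z(a)=\Big(\sqrt{\alpha_\ell\,p_{z,\ell}(\cdot-a)}\Big)_{\ell=0}^L\in L^2(\mathbb R^d)^{L+1},\qquad\psi_z(a)=\|\Psi_z(a)-\Psi_z(0)\|_2^2 .$$

**Confidence sets.** Each cell is handled separately. List its observations $(z_i,y_i)$ in chronological order. Draw independent $\xi_i\sim\mathcal N(0,I_d)$ and put $y_{i,\ell}=y_i+\epsilon_\ell(z_i)\xi_i$. Define

$$p^\theta_{i,\ell}=p_{z_i,\ell}\big(\cdot-\Phi_0(z_i)-\theta(z_i)\big),\qquad \mathrm{lik}_i(\theta)=\prod_\ell p^\theta_{i,\ell}(y_{i,\ell})^{\alpha_\ell}.$$

Let $\Pi_0$ be the law of $d$ independent centered GPs with covariance $\mathsf k/\lambda$, and let $d\Pi_i\propto\mathrm{lik}_i\,d\Pi_{i-1}$. The predictions are $\hat p_{i,\ell}=\int p^\theta_{i,\ell}\,d\Pi_{i-1}$ and $\hat\Psi_i=(\sqrt{\alpha_\ell\hat p_{i,\ell}})_\ell$. With $\zeta=4AT^2\eta^2$, let

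$$\Theta_{n,j}=\Big\{\theta:\ \|\theta\|\le S,\ \ \sum_i\big\|\hat\Psi_i-\Psi_{z_i}(\Phi_0(z_i)+\theta(z_i))\big\|_2^2\le3\Big(\Gamma+\zeta\sum_iq(z_i)\Big)\Big\}.$$

The sums run over the data in cell $j$ before episode $n$. An empty set is replaced by $\{0\}$. For $z\in\mathcal Z_j$, the planner receives

$$\mathcal M_n(z)=\{\Phi_0(z)+\theta(z)+e:\ \theta\in\Theta_{n,j},\ |e|\le\eta\tau\},$$

$$\omega_n(z)=9\sqrt{D_n(z)}+9\sqrt{\zeta q(z)}+2^{1-L},\qquad D_n(z)=\sup_{\theta,\theta'\in\Theta_{n,j}}\psi_z\big(\theta(z)-\theta'(z)\big).$$

**Theorem 3.** Let Assumptions 1, 2 and 4 hold. With probability at least $1-\delta$, the following bounds hold with absolute constants.

- (i) If $\eta=0$, then
$$R_N\le\mathcal O\Big(\min\Big\{H\Gamma\sqrt{MN},\ \ \Gamma\sqrt{MN(\mathcal V+v_0)}+HM\Gamma^2\Big\}\Big).$$
- (ii) If $v_0=H^2$, then
$$R_N\le\mathcal O\big(H\Gamma\sqrt{MN}+(L+1)\sqrt{d\,\Gamma}\,\Lambda T\eta N\big).$$

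We call the flow *$(\nu,m)$-Hölder* if $\Phi^*(z)=\Phi_0(z)+a(z)\,h(\iota(z))$. Here $\Phi_0$, the scalar gain $a$ with $|a(z)|\le\tau$, and the features $\iota:\mathcal Z\to[0,1]^m$ are known. Each coordinate of the unknown $h$ lies in the unit ball of $C^\nu([0,1]^m)$, where $\nu=1$ means Lipschitz.

Below, $\tilde{\mathcal O}$ hides powers of logarithms of $N,K,1/\delta,T,S,d,1/H,L_b,L_c$. It also hides constants that depend on $\nu$, $m$, and the kernel's domain and lengthscale.

**Corollary 4.** Let Assumptions 1 and 2 hold. Each of the following holds with probability at least $1-\delta$.

- (i) Let Assumption 4 hold with $M=1$ and $\eta=0$. Take $\lambda=S^{-2}$ and $v_0=H^2/N$. Then
$$R_N\le\mathcal O\big(\min\{H\Gamma\sqrt N,\ \Gamma\sqrt{N\mathcal V}+H\Gamma^2\}\big).$$
For a kernel of rank $p$ with $\mathsf k(z,z)\le1$, we have $\Gamma=\tilde{\mathcal O}(dp(1+\kappa T))$. For a squared exponential kernel of $m$ bounded features, we have $\Gamma=\tilde{\mathcal O}(d(1+\kappa T)^{m+1})$.
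- (ii) If the flow is $(\nu,m)$-Hölder, a suitable partition gives
$$R_N\le\tilde{\mathcal O}\Big(d^{3/2}(H+T)(1+\kappa T)\,\Lambda^{\frac m{2\nu+m}}N^{\frac{\nu+m}{2\nu+m}}\Big).$$

For the two kernels in (i), the dependence on $K$, and hence on $1/t_{\min}$, is polylogarithmic. If the system is deterministic, so is the dependence on $N$.

### 4.3 Lower bounds

**Theorem 5.** Fix $\nu\ge1$, $m\ge1$ and $L_f,L_g>0$. There is $c_*>0$, depending only on these, such that the following holds for all $T\ge4$, $t_{\max}\le1$, $N\ge1$ and all feasible budgets $K$. In each case there is a finite family of systems satisfying Assumption 1, with $d_x=3$, $\mathcal U=[0,1]^m$ and $B=L_b=1$. Every algorithm incurs the stated regret on some member.

- (i) The members are $(\nu,m)$-Hölder and share $\Phi_0,a,\iota$ and all noise laws. The cost is any nonnegative constant, and
$$\mathbb ER_N\ge\frac{c_*}{\sqrt T}\min\Big\{N,\ e^{\kappa T\frac m{2\nu+m}}N^{\frac{\nu+m}{2\nu+m}}\Big\}.$$
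- (ii) If $t_{\max}=T/K$, the same family has a common calibrated model with $\beta_n=1$ and $\mathcal I_N>0$, and
$$\mathbb ER_N\ge c_*T^{-1/2}e^{\kappa T}\sqrt{KN\mathcal I_N}.$$
- (iii) The members share a known mean flow, so that $\mathcal I_N=0$. The cost is zero and the noise laws are withheld. Then $\mathbb ER_N\ge c_TN(NK)^{-1/m}$, where $c_T>0$ does not depend on $N$ or $K$.

For constant costs, part (i) and Corollary 4(ii) determine the minimax regret over Hölder flows, up to powers of $T$ and logarithms. The branch $N$ is attained by always using the fewest interactions. Part (ii) shows that neither $\sqrt K$ nor the rate $\kappa$ in Theorem 2(i) can be improved for general calibrated models.

## 5 Related Work

The closest work is Treven et al. (2024), whose framework we use. Their two bounds build on Kakade et al. (2020) for Gaussian noise and on Curi et al. (2020) for sub-Gaussian noise. In discrete time with i.i.d. noise, Sukhija et al. (2025) already remove the power of the confidence parameter from the latter bound. Lipschitz value functions are used in related ways by Osband and Van Roy (2014) and Domingues et al. (2021). Theorem 2(i) combines this idea with a stability estimate in physical time.

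**Horizon-free RL.** Summing conditional variances along an episode is a standard device (Azar et al., 2017; Zanette and Brunskill, 2019). Wang et al. (2024) combine it with Hellinger estimates to obtain nearly horizon-free, variance-dependent regret. Zhao et al. (2025b) extend this to continuous time, with measurement grids fixed before each episode. Proposition 1 follows this line. Those bounds involve the Hellinger eluder dimension and the bracketing number of the transition laws. A kernel assumption on the mean does not control the latter when the noise is singular. We control both estimation and exploration by the information gain, for every noise law.

**Continuous-time RL.** Treven et al. (2023), Iten et al. (2025) and Zhao et al. (2025a) learn the vector field from derivative measurements. Blanchet et al. (2026) prove logarithmic regret, uniformly in the step size, for Euler models with constant diffusion under curvature and exploration conditions. They show that an exponential in $T$ is unavoidable for their residual-based analysis, and note that this is not a minimax bound. Theorem 5 applies to all algorithms.

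**Estimation tools.** Our confidence sets use an online-to-confidence-set conversion (Abbasi-Yadkori et al., 2012), the passage from log-loss to Hellinger error (Zhang, 2006), and GP log-loss bounds (Kakade et al., 2005). Gaussian smoothing for location estimation appears in Gupta et al. (2022), and dyadic bounds on Lipschitz tests in Weed and Bach (2019). Lemma 11 replaces the Gaussian potential argument of Srinivas et al. (2010). Its symmetric-shift step is familiar from Gaussian measures on lattices (Banaszczyk, 1993). Local polynomials (Liu et al., 2021) and hidden bumps (Scarlett et al., 2017) come from the bandit literature.

## 6 Conclusion and discussion

For finite-rank, squared exponential and Hölder flows with state-independent costs, the number of interactions affects our regret bounds only through logarithms. The price of the physical horizon depends on the model class. It is polynomial for the first two classes, and exponential with the exact rate $\kappa m/(2\nu+m)$ for Hölder flows.

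The results are statistical. They concern new algorithms rather than OTaCoS itself, and we make no claim of computational efficiency. We have not optimized the powers of $T$ and $d$. In our lower bound the features are action coordinates, so features such as the duration may be cheaper to learn. Finally, Theorem 5(iii) shows that comparable guarantees with unknown noise laws require assumptions beyond the mean flow.

## A Extended Theory

Appendix A.1 analyzes the planner. Appendices A.2 and A.3 treat calibrated and kernel models, and Appendix A.4 proves the lower bounds.

We use the Hellinger distance $D_{\mathrm H}(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. If $F$ takes values in an interval of length $H$, then

$$|\mathbb E_{p'}F-\mathbb E_pF|\le2D_{\mathrm H}\sqrt{\operatorname{Var}_pF}+HD_{\mathrm H}^2.\tag{3}$$

To see this, integrate $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ against $F-\mathbb E_pF$. We also use $\|p-p'\|_1\le2D_{\mathrm H}$ and

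$$D_{\mathrm H}^2\big(\mathcal N(a,\epsilon^2I),\mathcal N(0,\epsilon^2I)\big)=2\big(1-e^{-|a|^2/(8\epsilon^2)}\big)\le\frac{|a|^2}{4\epsilon^2}.\tag{4}$$

If $X_n\in[0,\bar X]$ for a constant $\bar X$, then conditionally on the past, $\mathbb Ee^{-X_n/\bar X}\le e^{-\mathbb EX_n/(2\bar X)}$. Markov's inequality therefore gives, with probability at least $1-\delta$,

$$\Xi\le2\sum_nX_n+2\bar X\log(1/\delta).\tag{5}$$

### A.1 The planner

**Lemma 6 (Regularity and optimism).** The function $V^*(\cdot,t,k)$ is $(\Lambda-1)$-Lipschitz with values in $[-C_0,Bt]$. If $\Phi^*(z)\in\mathcal M(z)$ for all $z$, then $\bar V(\cdot,t,k)$ has the same two properties on $\mathbb R^{d_x}$, and $V^*\le\bar V\le\max_{u,\tau}\bar Q$ on $\mathcal X$.

*Proof.* The range of $V^*$ follows from $0\le b^*\le B$ and from the option of finishing with at most $\lceil T/t_{\max}\rceil$ interactions.

Drive two solutions from $x$ and $\tilde x$ with the same action and Brownian motion. Itô's formula and Grönwall's inequality give $\mathbb E|x_\tau-\tilde x_\tau|^2\le e^{2\kappa\tau}|x-\tilde x|^2$. By backward induction on $k$, the function $V^*(\cdot,t,k)$ has Lipschitz constant $(L_bt+L_c(K-k))e^{\kappa t}$. Indeed, each term in the Bellman maximum has constant at most

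$$L_c+L_b\tau e^{\kappa\tau}+\big(L_b(t-\tau)+L_c(K-k-1)\big)e^{\kappa(t-\tau)}e^{\kappa\tau}\le(L_bt+L_c(K-k))e^{\kappa t}.$$

Next, suppose $\bar V\ge V^*$ at stage $k+1$. Choosing $\phi=\Phi^*(z)$ gives $\max\bar Q\ge V^*\ge-C_0$ at stage $k$. The infimum in (2) is then at least $-C_0$ everywhere. Since $V^*$ is $(\Lambda-1)$-Lipschitz, the infimum is also at least $V^*$ on $\mathcal X$. The remaining claims follow directly from (2). ∎

In case (ii) of Theorem 2, the same proof applies with all Lipschitz statements removed.

**Lemma 7 (Regret of one episode).** Let $(\mathcal M,\omega)$ be valid, let $\pi$ be the planner's policy, and let $\bar\xi=\mathbb E_\pi\min\{1,\sum_k\omega(z_k)^2\}$. Then

$$V^*(s_0)-V^\pi(s_0)\le3\sqrt{(\mathcal V+v_0)\bar\xi}+11H\bar\xi.$$

*Proof.* Write $\mathbb E_k$ and $\operatorname{Var}_k$ for conditioning on the history up to the choice of $z_k$. Put $\omega_k=\omega(z_k)$ and $c_k=c(x_k,u_k)$.

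Let $J\le K$ be the first $k$ at which the episode is over or $\sum_{i\le k}\omega_i^2>1$. This is a stopping time. The second alternative has probability at most $\bar\xi$, and $\mathbb E\sum_{k<J}\omega_k^2\le\bar\xi$. Define

$$v_k=\operatorname{Var}_k\big(r_k+\bar V(s_{k+1})\big),\qquad e_k=\omega_k\sqrt{v_k+v_0q(z_k)}+H\omega_k^2,\qquad\mathcal E=\mathbb E\sum_{k<J}e_k<\infty.$$

For $k<J$, Lemma 6 and validity give

$$\bar V(s_k)\le-c_k+\mathbb E_k[r_k+\bar V(s_{k+1})]+e_k.\tag{6}$$

If the episode is not over at $J$, the remaining return is at least $-C-C_0\ge\bar V(s_J)-2H$. Summing (6) and using $V^*\le\bar V$, we obtain

$$V^*(s_0)-V^\pi(s_0)\le\mathcal E+2H\bar\xi.\tag{7}$$

We now bound the variances. Let $Y_k\in[0,H]$ be adapted, with $\mathbb E_kY_{k+1}\ge Y_k-e_k$ for $k<J$. Then

$$(\mathbb E_kY_{k+1})^2\ge Y_k^2+2Y_k(\mathbb E_kY_{k+1}-Y_k)\ge Y_k^2-2He_k.$$

Telescoping the second moments gives

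$$\mathbb E\sum_{k<J}\operatorname{Var}_kY_{k+1}\le\mathbb EY_J^2+2H\mathcal E.\tag{8}$$

We apply (8) twice.

- The process $Y_k=C_0+\sum_{i<k}r_i+\bar V(s_k)$ qualifies by (6), since $c_k\ge0$. This gives $\mathbb E\sum_{k<J}v_k\le H^2+2H\mathcal E$.
- The process $Y_k=\bar V(s_k)-V^*(s_k)$ qualifies by (6) and the Bellman equation. It satisfies $\mathbb EY_J^2\le H^2\bar\xi$ and $v_k\le2\operatorname{Var}_k(r_k+V^*(s_{k+1}))+2\operatorname{Var}_kY_{k+1}$.

Whichever term attains the minimum in $\mathcal V$, it follows that $\mathbb E\sum_{k<J}v_k\le2\mathcal V+2H^2\bar\xi+4H\mathcal E$. By Cauchy–Schwarz and $\sum_kq(z_k)\le1$,

$$\mathcal E\le\sqrt{\bar\xi\,(2\mathcal V+v_0+2H^2\bar\xi+4H\mathcal E)}+H\bar\xi\le\sqrt{\bar\xi(2\mathcal V+v_0)}+\tfrac12\mathcal E+(3+\sqrt2)H\bar\xi.$$

Thus $\mathcal E\le3\sqrt{(\mathcal V+v_0)\bar\xi}+9H\bar\xi$, and (7) gives the claim. ∎

*Proof of Proposition 1.* Sum Lemma 7 over the episodes and apply Cauchy–Schwarz. The second inequality uses $\mathcal V,v_0\le H^2$ and $\Xi\le N$. ∎

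### A.2 Calibrated models

*Proof of Theorem 2.* Take $v_0=H^2$. On the calibration event, every $\phi\in\mathcal M_n(z)$ is within $\Delta=2\beta_{n-1}|\sigma_{n-1}(z)|$ of $\Phi^*(z)$. Note that $\omega_n(z)=\sqrt2\Lambda'\Delta/H$ and $q\ge1/(2K)$.

In case (i), the left side in Definition 1 is at most $\Lambda\Delta\le\omega_n(z)H\sqrt q$, so the pair is valid.

In case (ii), let $v=\operatorname{Var}F(\Phi^*(z)+w)$. The clipped reward contributes at most $\Delta\le\sqrt{2Kq}\,\Delta$. Since $r\in[0,B\tau]$ and $B\tau/2\le H\sqrt q$,

$$\sqrt{\operatorname{Var}V(x')}\le\sqrt v+B\tau/2\le\sqrt{2(v+H^2q)}.$$

By (3) and (4), the function $V$ contributes at most

$$\frac{\sqrt2\Delta}{\sigma_{\min}}\sqrt{v+H^2q}+\frac{H\Delta^2}{4\sigma_{\min}^2}.$$

Adding the two contributions shows that the pair is valid.

In both cases, $\sum_nX_n\le\bar X:=8\Lambda'^2\beta_{N-1}^2\mathcal I_N/H^2$ on every realization. By (5), $\Xi\le2\bar X\log(e/\delta)$ with probability at least $1-\delta$. Proposition 1 completes the proof. ∎

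### A.3 Kernel models

Write $\gamma=\gamma_N(A/\lambda)$ and $\rho(z)=A/q(z)$, and abbreviate $\rho_i=\rho(z_i)$. Since $\tau\le2Tq(z)$,

$$\rho(z)\,\eta^2\tau^2\le\zeta q(z).\tag{9}$$

For finitely many points with $\sum_iq(z_i)\le N$, let $E=(\operatorname{span}_i\mathsf k(z_i,\cdot))^d$. Orthogonal projection onto $E$ preserves the values at the $z_i$ and does not increase the norm. If $\Delta\sim\mathcal N(0,\lambda^{-1}I_E)$, the values $\Delta(z_i)$ have the same joint law as under $\Pi_0$. A Gaussian integral gives

$$\mathbb E\exp\Big(-\tfrac12\sum_i\rho_i|\Delta(z_i)|^2\Big)=\det\Big(I+\lambda^{-1}\big[\sqrt{\rho_i\rho_{i'}}\,\mathsf k(z_i,z_{i'})\big]\Big)^{-d/2}\ge e^{-d\gamma}.\tag{10}$$

#### A.3.1 The multiscale distance

**Lemma 8 (Geometry).** The function $\sqrt{\psi_z}$ is even and subadditive. Moreover,

$$\psi_z(a)\le\tfrac14\rho(z)|a|^2,\qquad\psi_z(a+v)+\psi_z(a-v)\le2\psi_z(a)+2\psi_z(v).$$

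*Proof.* Translation invariance gives $\|\Psi_z(a)-\Psi_z(a')\|_2^2=\psi_z(a-a')$, which implies the first claim. Convolution with $P_z$ does not increase the Hellinger distance, so (4) gives the quadratic bound.

In a Hilbert space, the squared diagonals of a quadrilateral sum to at most the sum of its squared sides. Apply this to $\Psi_z(0),\Psi_z(a),\Psi_z(a+v),\Psi_z(v)$. ∎

**Lemma 9 (Control of test functions).** Let $F$ be a test function at $z$ and let $\phi,\phi'\in\mathbb R^d$. Put $\psi=\psi_z(\phi'-\phi)$ and $v=\operatorname{Var}F(\phi+w)$. Then

$$|\mathbb EF(\phi'+w)-\mathbb EF(\phi+w)|\le\big(9\sqrt\psi+2^{1-L}\big)\sqrt{v+v_0q(z)}+2H\psi.$$

*Proof.* Let $F_\ell=F*\mathcal N(0,\epsilon_\ell^2I)$ and $\varsigma=\Lambda\epsilon_0\sqrt d=\sqrt{v_0q/(L+1)}$. Let $h_\ell$ be the Hellinger distance between $p_{z,\ell}(\cdot-\phi)$ and $p_{z,\ell}(\cdot-\phi')$, so that $\sum_\ell4^{-\ell}h_\ell^2=2\psi$. Decompose

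$$F=F_0+\sum_{\ell=1}^L(F_\ell-F_{\ell-1})+(F-F_L).$$

*Coarse scale.* Adding $\mathcal N(0,\epsilon_0^2I)$ noise changes $F(\phi+w)$ by at most $\varsigma$ in $L^2$. By (3), the term $F_0$ contributes at most $2\sqrt{2\psi}(\sqrt v+\varsigma)+2H\psi$.

*Intermediate scales.* We have $F_\ell-F_{\ell-1}=\tilde F_\ell*\mathcal N(0,\epsilon_\ell^2I)$, where $\tilde F_\ell=F-F*\mathcal N(0,3\epsilon_\ell^2I)$ and $\|\tilde F_\ell\|_\infty\le\sqrt3\,\varsigma2^{-\ell}$. These terms contribute at most

$$\sum_{\ell=1}^L2\sqrt3\,\varsigma2^{-\ell}h_\ell\le2\sqrt3\,\varsigma\sqrt{2L\psi}\le2\sqrt{6v_0q\psi}.$$

*Remainder.* Since $\|F-F_L\|_\infty\le\varsigma2^{-L}$, it contributes at most $2^{1-L}\varsigma$.

Add the three bounds. Then use $\varsigma\le\sqrt{v_0q}$, Cauchy–Schwarz, and $(2\sqrt2)^2+(2\sqrt2+2\sqrt6)^2\le81$. ∎

#### A.3.2 Confidence sets

**Lemma 10 (Coverage).** With probability at least $1-2\delta/3$, we have $\theta_j^*\in\Theta_{n,j}$ for all $n\le N$ and $j\le M$.

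*Proof.* Fix a cell, drop its index, and put $\delta'=\delta/(3M)$. Let $\mathbb E_i$ condition on everything up to the choice of $z_i$. The conditional density of $y_{i,\ell}$ is $p^*_{i,\ell}=p_{z_i,\ell}(\cdot-\Phi^*(z_i))$. Define

$$\mathrm{err}_i=\|\hat\Psi_i-\Psi_{z_i}(\Phi^*(z_i))\|_2^2,\qquad\mathcal L_i=\sum_\ell\alpha_\ell\log\frac{p^*_{i,\ell}}{\hat p_{i,\ell}}(y_{i,\ell}),\qquad\mathrm{lik}^*_i=\prod_\ell p^*_{i,\ell}(y_{i,\ell})^{\alpha_\ell}.$$

Sums and products over $i$ run over an arbitrary initial segment of the cell's data. The supermartingales below stay constant at interactions outside the cell.

*Step 1: from log-loss to distance.* Since $\sum_\ell\alpha_\ell\le1$, Hölder's inequality gives

$$\mathbb E_ie^{-\mathcal L_i/2}\le\prod_\ell\big(1-\tfrac12D_{\mathrm H}^2(\hat p_{i,\ell},p^*_{i,\ell})\big)^{\alpha_\ell}\le e^{-\mathrm{err}_i/2}.$$

By Ville's maximal inequality, with probability at least $1-\delta'$, all initial segments satisfy

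$$\sum_i\mathrm{err}_i\le\sum_i\mathcal L_i+2\log(1/\delta').\tag{11}$$

*Step 2: a pathwise bound on the log-loss.* Hölder's inequality also gives $\int\mathrm{lik}_i\,d\Pi_{i-1}\le\prod_\ell\hat p_{i,\ell}(y_{i,\ell})^{\alpha_\ell}$. The normalizing constants telescope, so

$$\sum_i\mathcal L_i\le-\log\int\prod_i\frac{\mathrm{lik}_i(\theta)}{\mathrm{lik}_i^*}\,d\Pi_0(\theta).\tag{12}$$

The function $y\mapsto\log p^*_{i,\ell}(y)+|y|^2/(2\epsilon_\ell^2)$ is a log-Laplace transform, hence convex. Put

$$e_i=\Phi_0(z_i)+\theta^*(z_i)-\Phi^*(z_i),\qquad g_i=-\sum_\ell\alpha_\ell\nabla\log p^*_{i,\ell}(y_{i,\ell}).$$

Convexity gives

$$\log\frac{\mathrm{lik}_i(\theta^*+\Delta)}{\mathrm{lik}_i^*}\ge\langle g_i,\Delta(z_i)+e_i\rangle-\tfrac12\rho_i|\Delta(z_i)+e_i|^2.$$

Compute the integral in (12) on $E$, with $\theta^*$ replaced by its projection. The substitution $\theta=\theta^*+\Delta$ multiplies the Gaussian density of $\Delta$ by $\exp(-\lambda\langle\Delta,\theta^*\rangle-\lambda\|\theta^*\|^2/2)$. Averaging over $\pm\Delta$ turns the terms linear in $\Delta$ into a hyperbolic cosine, which is at least 1. By (10),

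$$\sum_i\mathcal L_i\le\tfrac12\lambda S^2+d\gamma+\sum_i\big(\tfrac12\rho_i|e_i|^2-\langle g_i,e_i\rangle\big).\tag{13}$$

*Step 3: the approximation error.* Differentiating the Gaussian convolution gives $-\nabla\log p^*_{i,\ell}(y_{i,\ell})=\mathbb E_i[\xi_i\mid y_{i,\ell}]/\epsilon_\ell$. By Hölder's and Jensen's inequalities, $\mathbb E_ie^{-\langle g_i,e_i\rangle}\le e^{\rho_i|e_i|^2/2}$. Hence, with probability at least $1-\delta'$, all initial segments satisfy

$$-\sum_i\langle g_i,e_i\rangle\le\tfrac12\sum_i\rho_i|e_i|^2+\log(1/\delta').$$

Together with (9), (11) and (13), this gives $\sum_i\mathrm{err}_i\le\Gamma+\zeta\sum_iq(z_i)$. By Lemma 8 and (9),

$$\|\hat\Psi_i-\Psi_{z_i}(\Phi_0(z_i)+\theta^*(z_i))\|_2^2\le2\,\mathrm{err}_i+2\psi_{z_i}(e_i)\le2\,\mathrm{err}_i+\tfrac12\zeta q(z_i).$$

So $\theta^*$ satisfies the constraint defining the confidence set. A union bound over the cells finishes the proof. ∎

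#### A.3.3 A potential for arbitrary noise

The functions $\psi_z$ can oscillate, at frequencies that vary with $z$, so the confidence sets need not be convex. The next lemma uses only the geometry of Lemma 8. We abbreviate $\psi_i(v)=\psi_{z_i}(v(z_i))$.

**Lemma 11 (Potential).** Let a sequence with $\sum_iq(z_i)\le N$ be split into consecutive blocks $I_1,\dots,I_N$, and let $G\ge1$. For $i\in I_n$, put

$$\bar D_i=\sup\Big\{\psi_i(v):\ v\in\mathcal H^d,\ \ \lambda\|v\|^2\le G,\ \sum_{i'\in I_1\cup\dots\cup I_{n-1}}\psi_{i'}(v)\le G\Big\}.$$

Then $\sum_n\min\{1,\sum_{i\in I_n}\bar D_i\}\le64\,G\,d\gamma$.

*Proof.* By projection we may work in $E$, where the suprema are attained. Define

$$U_n(\Delta)=\frac1{2G}\Big(\lambda\|\Delta\|^2+\sum_{i\in I_1\cup\dots\cup I_{n-1}}\psi_i(\Delta)\Big),\qquad Z_n=\int_Ee^{-U_n(\Delta)}\,d\Delta.$$

Let $\mathbb Q_n$ have density $e^{-U_n}/Z_n$. Then $\mathbb Q_1=\mathcal N(0,G\lambda^{-1}I_E)$. The quadratic bound in Lemma 8 and (10) give

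$$Z_{N+1}/Z_1\ge e^{-d\gamma}.\tag{14}$$

*Each width is visible with constant probability.* Fix $i\in I_n$ with $\bar D_i>0$, and let $v$ attain $\bar D_i$. Then $U_n(v)\le1$. The last inequality of Lemma 8 also holds for $U_n$, so the arithmetic–geometric mean inequality gives

$$e^{-U_n(\Delta+v)}+e^{-U_n(\Delta-v)}\ge2e^{-1}e^{-U_n(\Delta)}.$$

Let $\mathcal B_i=\{\Delta:\psi_i(\Delta)<\bar D_i/4\}$. By subadditivity of $\sqrt{\psi_i}$, both $\mathcal B_i+v$ and $\mathcal B_i-v$ lie in the complement $\mathcal B_i^c$. Integrating the last display over $\mathcal B_i$ gives $\mathbb Q_n(\mathcal B_i^c)\ge e^{-1}\mathbb Q_n(\mathcal B_i)$. Hence $\mathbb Q_n(\mathcal B_i^c)\ge1/4$.

*A whole block decreases the potential.* Let $a_n=\sum_{i\in I_n}\bar D_i/(8G)$. If $a_n>0$, put

$$Y=\frac{\sum_{i\in I_n}\bar D_i\mathbf 1_{\mathcal B_i^c}}{\sum_{i\in I_n}\bar D_i}\in[0,1].$$

Then $\mathbb E_{\mathbb Q_n}Y\ge1/4$ and $U_{n+1}-U_n\ge a_nY$. By convexity of the exponential,

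$$\frac{Z_{n+1}}{Z_n}\le\mathbb E_{\mathbb Q_n}e^{-a_nY}\le1-\tfrac14(1-e^{-a_n})\le e^{-\min\{1,a_n\}/8}.$$

The resulting bound also holds when $a_n=0$. With (14), we get $\sum_n\min\{1,a_n\}\le8d\gamma$. Multiplying by $8G\ge1$ proves the lemma. ∎

#### A.3.4 Regret bound

*Proof of Theorem 3.* Work on the event of Lemma 10. Then $\Phi^*(z)\in\mathcal M_n(z)$. For $\phi\in\mathcal M_n(z)$, Lemma 8 and (9) give

$$\sqrt{\psi_z(\phi-\Phi^*(z))}\le\sqrt{D_n(z)}+\sqrt{\zeta q(z)}.$$

By Lemma 9, every pair $(\mathcal M_n,\omega_n)$ is valid.

Let $Q_j$ be the total weight of the interactions in cell $j$, so that $\sum_jQ_j\le N$. Put $G_j=12(\Gamma+\zeta Q_j)$. If $\theta,\theta'\in\Theta_{n,j}$, then $v=\theta-\theta'$ satisfies $\lambda\|v\|^2\le4\lambda S^2\le G_j$. By the triangle inequality, it also satisfies $\sum_i\psi_i(v)\le G_j$ on the earlier data of the cell.

Lemma 11 is deterministic, so we may apply it to the realized data of cell $j$, with the episodes as blocks and $G=G_j$. Since $\omega_n^2\le243D_n+243\zeta q+12\cdot4^{-L}$ and $4^L\ge NK$,

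$$\sum_nX_n\le243\cdot64\,d\gamma\sum_jG_j+243\zeta N+12=\mathcal O(M\Gamma^2+\zeta N\Gamma).$$

By (5) with $\bar X=1$, the same order bounds $\Xi$ outside an event of probability $\delta/3$. Both claims now follow from Proposition 1. For (i), $\zeta=0$. For (ii), $H\sqrt\zeta=\sqrt{2d}\,(L+1)\Lambda T\eta$. ∎

*Proof of Corollary 4.* Since $q\ge1/(2K)$, every sequence in the definition of $\gamma_N$ has $\sum_i1/q(z_i)\le4K^2N$. For a kernel of rank $p$ with diagonal at most $\bar{\mathsf k}$, this gives

$$\gamma_N(a)\le\tfrac p2\log(1+4a\bar{\mathsf k}K^2N).\tag{15}$$

For the squared exponential kernel we use a finite-rank approximation, as in Vakili et al. (2021). With the features written as $\iota,\iota'$ and unit lengthscale, the kernel equals

$$e^{-|\iota|^2/2-|\iota'|^2/2}\sum_{j\ge0}\frac{\langle\iota,\iota'\rangle^j}{j!}.$$

Truncate the series at degree $J=\mathcal O(\log(e+aK^2N))$. The retained part has rank at most $(J+1)^m$. The rest is positive semidefinite with diagonal at most $1/(4aK^2N)$, so it adds at most 1 to the log-determinant. Thus $\gamma_N(a)=\mathcal O(\log^{m+1}(e+aK^2N))$.

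Part (i) now follows from Theorem 3(i) and $\log\Lambda\le\kappa T+\log(1+L_bT+L_cK)$.

For (ii), split $[0,1]^m$ into $M=J^m$ equal cubes and pull this partition back by $\iota$. On each cube, approximate $h$ by its Taylor polynomial of degree $\lceil\nu\rceil-1$. Assumption 4 then holds with $S=\mathcal O(\sqrt d)$ and $\eta=\mathcal O(\sqrt d\,J^{-\nu})$ for the kernel

$$\mathsf k(z,z')=a(z)a(z')\sum_{|\mathbf j|<\nu}\iota(z)^{\mathbf j}\iota(z')^{\mathbf j}.$$

Take $\lambda=S^{-2}$, $v_0=H^2$ and $J=\lceil(\Lambda^2N)^{1/(2\nu+m)}\rceil$. By (15), $\Gamma=\tilde{\mathcal O}(d(1+\kappa T))$. Both $\sqrt{J^mN}$ and $\Lambda J^{-\nu}N$ are $\mathcal O(\Lambda^{m/(2\nu+m)}N^{(\nu+m)/(2\nu+m)})$. Theorem 3(ii) gives the claim. ∎

### A.4 Lower bounds

The construction writes a small signal into the state and then amplifies it. A pause between the two phases prevents the noise laws from revealing the signal.

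#### A.4.1 The hard systems

The state is $(\vartheta,X)\in[0,\infty)\times\mathbb R^2$, where $\vartheta$ is a clock with $d\vartheta=dt$ and $\vartheta_0=0$. Put

$$\chi_1(\vartheta)=(1-\vartheta)_+,\qquad\chi_2(\vartheta)=[\vartheta-2]_0^1,\qquad r_0=T^{-1/2},\qquad\alpha=(1+r_0^2)^{-1/2},$$

and let $\sigma=\frac15\min\{1,L_g\}\,r_0e^{-\kappa T}$. Let $\mathsf P$ be the projection onto the centered disc of radius $r_0$, let $\Omega$ be the rotation by $90^\circ$, and let $\mathbf e=(1,0)$. The system is

$$dX=\chi_1(\vartheta)\,\mathbf e\,\big(h(u)\,dt+\sigma\,dW^1\big)+\alpha\chi_2(\vartheta)\big(L_f\,\mathsf PX\,dt+L_g\,\Omega\mathsf PX\,dW^2\big),\qquad X_0=2\sigma\mathbf e,\tag{16}$$

with running reward $b^*=\alpha\chi_2(\vartheta)|\mathsf PX|$.

Split $\mathcal U$ into $J^m$ equal cubes with centers $u_j$. Fix a smooth bump $\mathsf b$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^m$, with $\mathsf b(0)=1$. System $j$ uses

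$$h_j(u)=\epsilon\,\mathsf b(J(u-u_j)),\qquad\epsilon=c_0J^{-\nu}.$$

Since $\nu\ge1$, a small enough $c_0=c_0(\nu,m,L_f,L_g)\le1$ puts $h_j$ in the unit ball of $C^\nu$ and makes $\chi_1h_j$ Lipschitz with constant $\min\{L_f,L_g\}$.

The map $(\vartheta,X)\mapsto\alpha\chi_2(\vartheta)\mathsf PX$ is 1-Lipschitz. The coefficients are continuous and have the required Lipschitz constants on each of $\{\vartheta\le2\}$ and $\{\vartheta\ge2\}$, hence everywhere. So Assumption 1 holds. The coefficients are even jointly Lipschitz in state and action, and the diffusion is bounded, as Treven et al. (2024) require.

An interaction that starts at $\vartheta<1$ ends before the clock reaches 2, because $t_{\max}\le1$. It earns no reward, and it moves $X$ along $\mathbf e$ by a Gaussian with

$$\text{mean }\ a(z)h(u),\quad a(z)=\int_\vartheta^{\vartheta+\tau}\chi_1,\qquad\text{and variance }\ \sigma^2\int_\vartheta^{\vartheta+\tau}\chi_1^2.\tag{17}$$

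An interaction that starts at $\vartheta\ge1$ does not involve $h$, and has $a(z)=0$. Thus the flows are $(\nu,m)$-Hölder with $\iota(z)=u$, and all members share $\Phi_0$, $a$ and every $P_z$.

**Lemma 12 (Amplification).** The total reward of an episode is $\mathcal R(|X_1|)$, where $X_1$ is the value of $X$ at time 1. The function $\mathcal R$ is concave and nondecreasing, with $\mathcal R(0)=0$. It is linear on $[0,5\sigma]$, with slope $\Lambda_0\ge e^{\kappa(T-5)}/\sqrt2$. In particular, it is $\Lambda_0$-Lipschitz.

*Proof.* The vectors $X$ and $\Omega\mathsf PX$ are orthogonal. After time 1, Itô's formula therefore gives the deterministic equation

$$\frac d{dt}|X|^2=2\alpha\chi_2L_f|X||\mathsf PX|+\alpha^2\chi_2^2L_g^2|\mathsf PX|^2.$$

Hence $|\mathsf PX_t|=\min\{r_0,|X_1|e^{\Upsilon(t)}\}$ for $t\ge2$, where $\Upsilon(t)=\int_2^t(\alpha\chi_2L_f+\frac12\alpha^2\chi_2^2L_g^2)$. It follows that

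$$\mathcal R(y)=\alpha\int_2^T\chi_2(t)\min\{r_0,ye^{\Upsilon(t)}\}\,dt.$$

We have $0\le\Upsilon'\le\kappa$, so $\mathcal R$ is linear up to $r_0e^{-\kappa T}\ge5\sigma$. Also $\Upsilon(T)\ge\alpha^2\kappa(T-3)\ge\kappa(T-4)$. Restricting the integral to $[T-1,T]$ gives the bound on the slope. ∎

#### A.4.2 Proof of Theorem 5

*Part (i).* Take $J=\lceil\max\{12,\ \sigma^{-1/\nu},\ (4N/\sigma^2)^{1/(2\nu+m)}\}\rceil$. Then $\epsilon\le\sigma$ and $\epsilon^2N\le\sigma^2J^m/4$.

In each episode, $X_1=\big(Y^0+\int_0^1\chi_1h(u_t)\,dt\big)\mathbf e$, where $Y^0\sim\mathcal N(2\sigma,\sigma^2/3)$ does not depend on the policy. By Chebyshev's inequality, $Y^0\in[0,4\sigma]$ with probability at least $11/12$.

On system $j$, consider the policy that always plays $u_j$ and uses the fewest interactions. Its cost is minimal. By Lemma 12, its expected reward exceeds $\mathbb E\mathcal R(|Y^0|)$ by at least

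$$\frac{\Lambda_0\epsilon}2\Big(\frac{11}{12}-\frac1{12}\Big)=\frac5{12}\Lambda_0\epsilon.$$

Let $N_j\in[0,N]$ be the total time, over all episodes, during which the clock is in $[0,1]$ and the learner's action is in cube $j$. Since $\mathcal R$ is $\Lambda_0$-Lipschitz, the learner's total gain over the same baseline is at most $\Lambda_0\epsilon N_j$. Therefore

$$\mathbb E_jR_N\ge\Lambda_0\epsilon\Big(\frac5{12}N-\mathbb E_jN_j\Big).$$

Let $\mathbb P_0$ be the law of the observations when $h=0$, and choose $j$ with $\mathbb E_0N_j\le N/J^m$. By (17), Cauchy–Schwarz and the chain rule,

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\frac{\epsilon^2\,\mathbb E_0N_j}{2\sigma^2}\le\frac18.$$

Pinsker's inequality gives $\mathbb E_jN_j\le N/12+N/4$. Hence

$$\mathbb E_jR_N\ge\Lambda_0\epsilon N/12.\tag{18}$$

Finally, $\epsilon$ is at least a constant times $\min\{\sigma,(\sigma^2/N)^{\nu/(2\nu+m)}\}$. Substituting $\sigma$ and the bound on $\Lambda_0$ proves (i).

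*Part (ii).* Let $\mu_n=\Phi_0$ and $\beta_n=1$. Let $\sigma_n(z)$ equal $\epsilon a(z)$ in the coordinate along $\mathbf e$, and zero in the others. This model is calibrated for every member.

In each episode, $\sum_ka(z_k)^2\le t_{\max}\int_0^1\chi_1\le T/K$. Thus $\sqrt{KN\mathcal I_N}\le\epsilon N\sqrt T$, and (18) proves (ii).

*Part (iii).* Replace the first term of (16) by $\chi_1(\vartheta)\,\mathbf e\,h(u)\,dW^1$ and start at $X_0=0$. Use the bumps with $\nu=1$ and $J=\lceil(2NK)^{1/m}\rceil$. The mean flow no longer depends on $h$.

The learner chooses at most $NK$ actions. Under $h=0$, some cube $j$ is therefore ever used with probability at most $1/2$. Until that cube is used, system $j$ produces the same observations as $h=0$, with $X=0$ and no reward.

The state at the first use is reached deterministically by the actions played so far, so its optimal value is at most $V^*(s_0)$. The learner's expected total reward on system $j$ is thus at most $NV^*(s_0)/2$.

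Always playing $u_j$ and using concavity of $\mathcal R$, we get, for a standard normal $Z$,

$$V^*(s_0)\ge\mathbb E\mathcal R\big(\epsilon|Z|/\sqrt3\big)\ge\epsilon\,\mathbb E\mathcal R\big(|Z|/\sqrt3\big).$$

Since $\epsilon=c_0/J$, it follows that $\mathbb E_jR_N\ge NV^*(s_0)/2\ge c_TN(NK)^{-1/m}$. ∎
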